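\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\G}{\mathcal G}

\title{Learning Overfitted Mixtures of Spherical Gaussians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a Gaussian mixture with unknown covariances is fitted with $\ell-1$ superfluous components, its parameters converge at the rate $n^{-1/(2r)}$ with $r=2\ell$. We study the exponent $r$ for spherical components in $\R^d$ with unknown, unequal variances, and obtain four results: 1) for $d\ge4$ we determine $r$ for every $\ell<(d-1)(d+2)/2$: it is $2$, $3$ or $4$, with jumps at exactly $d$ and $2d-1$ superfluous components; 2) in high dimension we determine $r$ within a factor of four for up to exponentially many components, and it stays bounded when $\ell$ is polynomial in $d$; 3) in fixed dimension $d\ge6$ it grows like $\ell^{\Theta(1/d)}$; 4) we prove a dimension-free inverse inequality, which gives polynomial sample complexity for maximum likelihood under polynomial overfitting. No lower bound on the fitted weights is needed. The proofs also give new lower bounds for spherical designs of a single harmonic index.
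\end{abstract}

\section{Overfitted Spherical Mixtures}

Our subject is the accuracy of a mixture that has been fitted with too many components. Suppose we observe $n$ independent samples from
\[
\sum_{a=1}^{k_0}\pi_a\,N(\mu_a,v_aI_d),
\]
and fit $k>k_0$ spherical Gaussians whose weights, means and variances are all free. The fitted density is accurate to about $n^{-1/2}$. The fitted parameters can be much worse, because a true component can be replaced by as many as $\ell:=k-k_0+1$ narrower ones whose scattered means imitate part of its noise. The parameter error then has order $n^{-1/(2r)}$, where $r$ measures how good the imitation can be. We want to find $r$, for three reasons:
\begin{itemize}
\item The number of components is rarely known, and it is common to fit a generous upper bound.
\item The fitted means are often read as subpopulations. The exponent tells us how far apart spurious ones can lie.
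\item Spherical components are a standard choice in high dimension, since each has only $d+2$ parameters.
\end{itemize}
With unrestricted covariances the imitation can take place along a single line. Gauss quadrature on that line gives $r\ge2\ell$ in every dimension. A spherical component can only shrink in all directions at once, so its means must imitate noise in all directions. We show that this changes the answer substantially.

\begin{enumerate}
\item For $d\ge4$, the rate is $n^{-1/4}$ when $\ell\le d$, it is $n^{-1/6}$ when $d<\ell<2d$, and it is $n^{-1/8}$ from there until $\ell$ is about $d^2/2$. It is $n^{-1/12}$ for $9d^2\le\ell\le d^3/104$.
\item Let $\tau$ be the least integer with $\binom{d+\tau}{d}>\ell$. In high dimension $\tau\le r\le4\tau$ for up to exponentially many components. In fixed dimension $d\ge6$ we have $r=\ell^{\Theta(1/d)}$ as $\ell\to\infty$.
\item If $k\le cd^m$ and the true components are separated, a density error $h$ forces a parameter error $O((kh)^{1/(2m)})$, with a constant free of $d$ and $k$.
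\end{enumerate}
We do not determine $r$ exactly outside the ranges in the first item. In particular, the precise power of $\ell$ in fixed dimension remains open.

\subsection{Comparison with Previous Work}

The rate $n^{-1/4}$ for overfitted mixtures is due to Chen \cite{chen}, with a multivariate theory by Nguyen \cite{nguyen}. It requires strong identifiability, which the heat equation destroys once Gaussian variances are unknown. Ho and Nguyen \cite{honguyen} treated unrestricted covariances with fitted weights bounded below. They expressed the exponent through a system of polynomial equations and found the values $4$ and $6$ for $\ell=2$ and $\ell=3$. The conjecture that the general value is $2\ell$ was recently settled by Zhang and Zhang \cite{zhangzhang}. That exponent does not improve with $d$.

Two earlier results suggest that spherical models behave differently. Dwivedi et al.\ \cite{dwivedi} fit a symmetric pair of components with one common variance to a single Gaussian, and find that EM has error $n^{-1/8}$ for $d=1$ but $(d/n)^{1/4}$ for $d\ge2$. Hsu and Kakade \cite{hsukakade} learn spherical mixtures with linearly independent means, reading the average variance off the spectrum of the covariance. Neither covers general overfitting, where $k$ may greatly exceed $d$.

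Our rates, like those of \cite{chen,honguyen,zhangzhang}, hold at a fixed true mixture. Rates that are uniform over the truth are a separate question. They are studied in \cite{heinrichkahn,wuyang,doss} for known variance, in \cite{wuyang,bui} for a common unknown covariance, and in \cite{hzhang,separation} for unrestricted component covariances.

Our upper bounds pass through a weighted version of the harmonic index designs of Bannai, Okuda and Tagami \cite{bot}. Their Fisher-type lower bound on the size of a design stays bounded as the index grows in fixed dimension. Theorem~\ref{thm:design} gives a bound that grows like a power of the index, with power about $d/4$. Other borrowed techniques are credited where they are used.

\section{The Overfitting Problem}

Let $d\ge2$, and let $\Theta=\{(\mu,v):\|\mu\|\le R,\ v_-\le v\le v_+\}\subset\R^{d+1}$, where $0<v_-<v_+$. Let $\G_k$ be the set of probability measures on $\Theta$ with at most $k$ atoms, and let $p_G$ be the density of $\int N(\mu,vI_d)\,dG(\mu,v)$. The truth is $G_0=\sum_{a=1}^{k_0}\pi_a\delta_{\theta_a}$, with positive weights and distinct atoms $\theta_a=(\mu_a,v_a)$ in the interior of $\Theta$. Throughout, $\ell=k-k_0+1\ge2$.

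\medskip
{\bf Objective 1:} Find how close $G\in\G_k$ must be to $G_0$ when $p_G$ is close to $p_{G_0}$.

\medskip
{\bf Objective 2:} Find the resulting accuracy of a $k$-component fit to $n$ samples.

\subsection{Definitions and Notation}

We write $W_j$ for the Wasserstein distance of order $j$ under the Euclidean metric on $\Theta$, and $h(G)=\|\sqrt{p_G}-\sqrt{p_{G_0}}\|_2$ for the Hellinger distance to the truth. The \emph{exponent} is
\[
r:=\inf\big\{s\ge1:\ W_1(G,G_0)^s\le C\,h(G)\text{ for some $C$ and all }G\in\G_k\big\}.
\]
Let $\delta(\theta)=\min_a\|\theta-\theta_a\|$, and let $V_1,\dots,V_{k_0}$ be the Voronoi partition of $\Theta$ by the true atoms, with ties broken arbitrarily. Matrix norms are operator norms. Unless stated otherwise, constants may depend on $G_0,k,d$ and $\Theta$, but not on $G$ or $n$.

A \emph{form} is a homogeneous polynomial, and it is \emph{harmonic} if its Laplacian vanishes. A polynomial $u(\mu,v)$ is \emph{caloric} if $\Delta_\mu u=2\partial_vu$. Harmonic forms in $\mu$ are caloric, and so are translates of caloric polynomials. For caloric $u$ we have $u(\theta)=\E_\theta u(Y,0)$, where $Y\sim N(\mu,vI_d)$. By Cauchy--Schwarz,
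\begin{equation}\label{eq:test}
\Big|\int u\,d(G-G_0)\Big|\le2\,h(G)\,\sup_{\theta\in\Theta}\big(\E_\theta u(Y,0)^2\big)^{1/2}.
\end{equation}

For even $j\ge2$, a \emph{design of index $j$} is a finitely supported probability measure on the unit sphere of $\R^d$ that integrates every harmonic form of degree $j$ to zero. Let $N_d(j)$ be the least number of atoms of such a design.

\subsection{The Exponent of an Overfitted Mixture}

Our first theorem gives exact values. The longer proofs are collected in Section~\ref{sec:proofs}.

\begin{theorem}\label{thm:exact}
Let $d\ge4$. For every $G_0$,
\[
r=\begin{cases}
2&\text{if }\ 2\le\ell\le d,\\
3&\text{if }\ d+1\le\ell\le2d-1,\\
4&\text{if }\ 2d\le\ell<(d-1)(d+2)/2,\\
6&\text{if }\ 9d^2\le\ell\le d^3/104.
\end{cases}
\]
In each case $W_1(G,G_0)^r\le C\,h(G)$ for all $G\in\G_k$.
\end{theorem}

For example, take $d=100$ and $\ell=5000$. The exponent is $4$ for spherical components and at least $10000$ for unrestricted covariances. The next theorem deals with larger $\ell$.

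\begin{theorem}\label{thm:general}
Let $\tau$ be the least integer with $\binom{d+\tau}{d}>\ell$. For every $G_0$:
\begin{enumerate}
\item[(a)] $r\ge\tau$.
\item[(b)] If $m$ is a positive integer with $d>8m$ and $\ell\le\big(\frac d{8m}-1\big)^m$, then $r\le2m$. In particular $r\le4\tau$ whenever $\tau\le d/800$.
\item[(c)] If $d\ge6$ and $p=\lfloor d/2\rfloor-2$, then $\ell^{1/d}-1\le r\le6p^2\ell^{2/p}$.
\end{enumerate}
\end{theorem}

For $d\ge800$, the condition $\tau\le d/800$ holds for all $\ell\le e^{d/250}$. If $\ell=\lfloor d^\alpha\rfloor$ for a fixed $\alpha>0$, then $\alpha\le r\le2\lfloor\alpha\rfloor+2$ for large $d$.

The upper bounds rest on the following reduction. Harmonic moments do not see the variances, so a cloud of fitted means can hide from them only by forming a design.

\begin{theorem}\label{thm:reduction}
If $j\ge2$ is even and $\ell<N_d(j)$, then $W_j(G,G_0)^j\le C\,h(G)$ for all $G\in\G_k$. Consequently $r\le j$.
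\end{theorem}

The lower bounds use moment matching, as in \cite{wuyang}.

\begin{lemma}\label{lem:lower}
Suppose a probability measure $\nu\ne\delta_0$ on $\R^d$ has at most $\ell$ atoms and the same moments as $N(0,I_d)$ through degree $t-1$. Then there are $G_\epsilon\in\G_k$ with $W_1(G_\epsilon,G_0)\asymp\epsilon$ and $h(G_\epsilon)=O(\epsilon^t)$ as $\epsilon\to0$. Consequently $r\ge t$.
\end{lemma}
\begin{proof}
Replace $\delta_{\theta_1}$ in $G_0$ by the law of $(\mu_1+\epsilon\sqrt{v_1}\,x,\,(1-\epsilon^2)v_1)$, where $x\sim\nu$. For small $\epsilon$ the result $G_\epsilon$ lies in $\G_k$, and $W_1(G_\epsilon,G_0)=\int\delta\,dG_\epsilon\asymp\epsilon$. Let $Q_\epsilon$ be the mixture that replaces $Q_0=N(\mu_1,v_1I_d)$, and let $H_\alpha$ be the orthonormal Hermite polynomials. Convexity of the squared Hellinger distance and Mehler's formula give
\[
h(G_\epsilon)^2\le\chi^2(Q_\epsilon\|Q_0)=\sum_{\alpha\ne0}\epsilon^{2|\alpha|}\Big(\int H_\alpha\,d\nu\Big)^2.
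\]
The series converges for $\epsilon<1$, and its terms with $|\alpha|<t$ vanish.
\end{proof}

\subsection{Bounds on the Number of Means Needed to Imitate Noise}

We begin with moments of degree two and three. Harmonic quadratics reveal a covariance matrix only up to a multiple of the identity. If the matrix is singular, the missing multiple can be read from an eigenvalue of the revealed part. This is part (a) below. It is the argument of Jain, Mason and Nowak \cite[Lemma 2.6]{jmn} for Gram matrices, and is closely related to the variance estimate of \cite{hsukakade}. Part (b) is a robust relative of the classical bound of $2d$ nodes for cubature of degree three \cite{moller}. Its proof uses the complex null vector argument familiar from Otsuki's lemma \cite{otsuki}.

\begin{lemma}\label{lem:low}
Let $x\in\R^d$ be a centered random vector taking at most $\ell$ values. Write its covariance as $\Sigma=H+\sigma^2I$ with $\operatorname{tr}H=0$. Let $T$ be the supremum of $|\E f(x)|$ over harmonic cubic forms $f$ bounded by $1$ on the unit sphere.
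\begin{enumerate}
\item[(a)] If $\ell\le d$, then $\sigma^2\le\|H\|$.
\item[(b)] If $\ell\le2d-1$, then $\sigma^3\le C_d(\sigma\|H\|+T)$.
\end{enumerate}
\end{lemma}
\begin{proof}
In case (a), $\Sigma$ has rank at most $d-1$, so $-\sigma^2$ is an eigenvalue of $H$.

For (b), scale so that $\sigma=1$. It suffices to rule out $\|H\|+T\le\eta$ for a small $\eta$ depending on $d$. In that case $\Sigma$ is invertible, so the affine functions have codimension at most $d-2$ among all functions on the support of $x$. Requiring $(\xi\cdot x)^2$ to be affine on the support, and also $\xi\cdot\xi=0$, imposes at most $d-1$ homogeneous equations on $\xi\in\C^d$. Hence there is a nonzero solution. Its real and imaginary parts are orthogonal and of equal length. After rotating and rescaling $\xi$, we may assume $\xi\cdot x=z:=x_1+ix_2$.

Put $\beta=\E[z|z|^2]$, $b=\E[z^2x]$ and $b'=\E[|z|^2x]$. The forms $z^2$, $z^3$ and $z^2x_a$ for $a\ge3$ are harmonic, so their means are $O(\eta)$. Since $b_1+ib_2=\E z^3$ and $b_1-ib_2=\beta$, we get $\|b\|^2=|\beta|^2/2+O(\eta^2)$. As $z^2$ is affine on the support,
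\[
\E|z|^4=|\E z^2|^2+b^*\Sigma^{-1}b\le\frac{|\beta|^2}{2(1-\eta)}+O(\eta^2).
\]
On the other hand $b_1'+ib_2'=\beta$, and projecting $|z|^2$ onto the affine functions gives
\[
\E|z|^4\ge(\E|z|^2)^2+b'^T\Sigma^{-1}b'\ge(2-2\eta)^2+\frac{|\beta|^2}{1+\eta}.
\]
For small $\eta$ these bounds are incompatible, whatever the value of $\beta$.
\end{proof}

In higher degree we need lower bounds on $N_d(j)$. Part (a) of the next lemma is again a rank argument. Parts (b) and (c) are explicit weighted forms of the bound in \cite{bot}.

\begin{lemma}\label{lem:fisher}
\emph{(a)} $N_d(4)\ge(d-1)(d+2)/2$. \emph{(b)} $N_d(6)>d^3/104$. \emph{(c)} If $d>8m$, then $N_d(2m)>\big(\frac d{8m}-1\big)^m$.
\end{lemma}

These bounds say nothing about large indices in fixed dimension. For that regime we prove the following by an algebraic argument.

\begin{theorem}\label{thm:design}
Let $d\ge6$, $p=\lfloor d/2\rfloor-2$, and let $s\ge1$ be an integer. For every even $j\ge\max\{2,6(s-1)^2\}$,
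\[
N_d(j)\ge\binom{s+p}{p}.
\]
In particular $N_d(j)\ge c_d\,j^{p/2}$ for all even $j\ge2$.
\end{theorem}

\subsection{Applications to Maximum Likelihood}

The constant in Theorem~\ref{thm:reduction} comes from compactness. In the polynomial regime we can control its dependence on $d$ and $k$.

\begin{theorem}\label{thm:free}
Suppose the atoms of $G_0$ are at mutual distance at least $\gamma>0$, and let $m\ge1$ be an integer. There are $c,C>0$, depending only on $k_0,m,\gamma,R,v_-,v_+$, such that if $d\ge2k_0+2$ and $k\le cd^m$, then
\[
W_{2m}(G,G_0)^{2m}\le C\,k\,h(G)\qquad\text{for all }G\in\G_k.
\]
\end{theorem}

Let $\widehat G\in\G_k$ be the maximum likelihood estimator, or any estimator whose likelihood is at least that of $G_0$.

\begin{corollary}\label{cor:mle}
Let $n\ge kd$.
\begin{enumerate}
\item[(a)] In each case of Theorem~\ref{thm:exact}, $W_1(\widehat G,G_0)\le C(\log n/n)^{1/(2r)}$ with probability at least $1-1/n$.
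\item[(b)] In the same cases there are $G_n\in\G_k$ with $W_1(G_n,G_0)\asymp n^{-1/(2r)}$ such that the laws of $n$ samples under $G_n$ and $G_0$ are within $1/2$ in total variation.
\item[(c)] Under the assumptions of Theorem~\ref{thm:free}, with probability at least $1-1/n$,
\[
W_{2m}(\widehat G,G_0)\le C\Big(\frac{k^3d\log n}{n}\Big)^{1/(4m)},
\]
where $C$ does not depend on $d$, $k$ or $n$.
\end{enumerate}
\end{corollary}

By (b), every estimator errs by order $n^{-1/(2r)}$ with probability at least $1/4$ under $G_0$ or under $G_n$. Together, (a) and (b) show that this is, up to a logarithm, the smallest distance at which all $k$-component alternatives can be distinguished from $G_0$. By (c), polynomially many superfluous components cost only polynomially many samples.

\begin{thebibliography}{99}\small
\bibitem{abi} N. Alon, L. Babai and A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. \emph{J. Algorithms} 7, 1986.
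\bibitem{bot} E. Bannai, T. Okuda and M. Tagami. Spherical designs of harmonic index $t$. \emph{J. Approx. Theory} 195, 2015.
\bibitem{bt} C. Bayer and J. Teichmann. The proof of Tchakaloff's theorem. \emph{Proc. Amer. Math. Soc.} 134, 2006.
\bibitem{bui} Q. D. Bui. Sharp dimension-dependent rates for Gaussian mixtures with an unknown common covariance. arXiv:2611.36146.
\bibitem{chen} J. Chen. Optimal rate of convergence for finite mixture models. \emph{Ann. Statist.} 23, 1995.
\bibitem{doss} N. Doss, Y. Wu, P. Yang and H. H. Zhou. Optimal estimation of high-dimensional Gaussian location mixtures. \emph{Ann. Statist.} 51, 2023.
\bibitem{dwivedi} R. Dwivedi, N. Ho, K. Khamaru, M. Wainwright, M. Jordan and B. Yu. Sharp analysis of expectation-maximization for weakly identifiable models. \emph{AISTATS}, 2020.
\bibitem{es} P. Eakin and A. Sathaye. Prestable ideals. \emph{J. Algebra} 41, 1976.
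\bibitem{gk} L. Guth and N. H. Katz. Algebraic methods in discrete analogs of the Kakeya problem. \emph{Adv. Math.} 225, 2010.
\bibitem{heinrichkahn} P. Heinrich and J. Kahn. Strong identifiability and optimal minimax rates for finite mixture estimation. \emph{Ann. Statist.} 46, 2018.
\bibitem{honguyen} N. Ho and X. Nguyen. Convergence rates of parameter estimation for some weakly identifiable finite mixtures. \emph{Ann. Statist.} 44, 2016.
\bibitem{hsukakade} D. Hsu and S. M. Kakade. Learning mixtures of spherical Gaussians: moment methods and spectral decompositions. \emph{ITCS}, 2013.
\bibitem{jmn} L. Jain, B. Mason and R. Nowak. Learning low-dimensional metrics. \emph{NIPS}, 2017.
\bibitem{kss} H. Kaplan, M. Sharir and E. Shustin. On lines and joints. \emph{Discrete Comput. Geom.} 44, 2010.
\bibitem{kuperberg} G. Kuperberg. Numerical cubature using error-correcting codes. \emph{SIAM J. Numer. Anal.} 44, 2006.
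\bibitem{moller} H. M. M\"oller. Lower bounds for the number of nodes in cubature formulae. In \emph{Numerische Integration}, Birkh\"auser, 1979.
\bibitem{nguyen} X. Nguyen. Convergence of latent mixing measures in finite and infinite mixture models. \emph{Ann. Statist.} 41, 2013.
\bibitem{otsuki} T. Otsuki. On the existence of solutions of a system of quadratic equations and its geometrical application. \emph{Proc. Japan Acad.} 29, 1953.
\bibitem{separation} Separation-dependent minimax rates for finite location-scale Gaussian mixtures. arXiv:2612.46005.
\bibitem{wongshen} W. H. Wong and X. Shen. Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. \emph{Ann. Statist.} 23, 1995.
\bibitem{wuyang} Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Ann. Statist.} 48, 2020.
\bibitem{hzhang} H. Zhang. Minimax Wasserstein rates for Gaussian mixtures with component-specific covariances. arXiv:2612.49006.
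\bibitem{zhangzhang} Y. Zhang and Q. Zhang. Solving the Ho--Nguyen conjecture for Gaussian mixtures: applications to mixtures of experts. arXiv:2610.27265.
\end{thebibliography}

\section{Supplementary Materials: Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:reduction}}

Put $e_\xi(\mu,v)=\exp(\xi\cdot\mu+v\|\xi\|^2/2)$. For distinct points $\vartheta_a$, the functions $\xi\mapsto e_\xi(\vartheta_a)$ are linearly independent over the polynomials, as one sees by comparing their growth along a generic ray. In particular $p_G$ determines a finitely supported $G$. The same fact lets us examine one cluster of atoms at a time.

\begin{lemma}\label{lem:interp}
Let $\vartheta_1,\dots,\vartheta_q\in\R^{d+1}$ be distinct, let $u$ be a caloric polynomial, and let $j\ge0$. There is a caloric polynomial $\tilde u$ whose derivatives of orders $0,\dots,j$ agree with those of $u$ at $\vartheta_1$ and vanish at $\vartheta_2,\dots,\vartheta_q$.
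\end{lemma}
\begin{proof}
Suppose not. By linear algebra there are functionals $\lambda_a$, each a combination of derivatives at $\vartheta_a$, such that $\sum_a\lambda_a$ annihilates all caloric polynomials and $\lambda_1(u)\ne0$. The Taylor coefficients of $e_\xi$ in $\xi$ are a basis of the caloric polynomials, so $\sum_a\lambda_a(e_\xi)=0$ for all $\xi$. Each $\lambda_a(e_\xi)$ is a polynomial in $\xi$ times $e_\xi(\vartheta_a)$. By independence, $\lambda_1(e_\xi)=0$ for all $\xi$. Hence $\lambda_1(u)=0$, a contradiction.
\end{proof}

Suppose the theorem fails. Then there are $G_n=\sum_{i=1}^kw_{ni}\delta_{\theta_{ni}}\ne G_0$, with zero weights allowed, such that $h(G_n)=o(W_j(G_n,G_0)^j)$. Pass to a subsequence on which all weights and atoms converge. Since $h(G_n)\to0$, the limiting measure is $G_0$.

Let $\vartheta_1,\dots,\vartheta_q$ be the distinct limits of the atoms, with $\vartheta_a=\theta_a$ for $a\le k_0$, and put $\pi_a=0$ for $a>k_0$. Let $I_a=\{i:\theta_{ni}\to\vartheta_a\}$. These sets are nonempty and disjoint, and $q\ge k_0$, so $|I_a|\le\ell$. For $i\in I_a$ write $\theta_{ni}-\vartheta_a=(x_{ni},t_{ni})\in\R^d\times\R$, and define
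\[
E_n=\sum_{a=1}^q\Big|\sum_{i\in I_a}w_{ni}-\pi_a\Big|+\sum_{i=1}^kw_{ni}\big(\|x_{ni}\|^j+t_{ni}^j\big).
\]
Moving each atom to its limit and then correcting the masses shows that $W_j(G_n,G_0)^j\le CE_n$. Hence $E_n>0$ and $h(G_n)=o(E_n)$.

Fix $a$ and a caloric $u$. Apply Lemma~\ref{lem:interp} to $u(\cdot-\vartheta_a)$, with $\vartheta_a$ in the role of $\vartheta_1$, and insert $\tilde u$ in \eqref{eq:test}. The Taylor remainders total $O(\sum_iw_{ni}\|(x_{ni},t_{ni})\|^{j+1})=o(E_n)$. Therefore
\begin{equation}\label{eq:local}
\sum_{i\in I_a}w_{ni}\,u(x_{ni},t_{ni})=\pi_au(0)+o(E_n).
\end{equation}
We use this three times.

\emph{Masses.} Taking $u=1$ shows that the first sum in $E_n$ is $o(E_n)$.

\emph{Means.} Fix a basis $(f_b)$ of the harmonic forms of degree $j$. The probability measures $\nu$ on the sphere with at most $\ell$ atoms form a compact set that contains no design of index $j$. So $\max_b|\int f_b\,d\nu|\ge c>0$ on this set. Apply this, after normalizing, to the masses $w_{ni}\|x_{ni}\|^j$ placed at the directions of the nonzero $x_{ni}$. With \eqref{eq:local} we obtain
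\[
c\sum_{i\in I_a}w_{ni}\|x_{ni}\|^j\le\max_b\Big|\sum_{i\in I_a}w_{ni}f_b(x_{ni})\Big|=o(E_n).
\]

\emph{Variances.} The caloric polynomial with $u(x,0)=x_1^{2j}$ has the form $\sum_{b=0}^jc_bx_1^{2j-2b}t^b$, with $c_j=(2j-1)!!>1$. As $j$ is even, Young's inequality gives $u(x,t)\ge t^j-Cx_1^{2j}$. Now \eqref{eq:local} and the bound on the means give $\sum_{i\in I_a}w_{ni}t_{ni}^j=o(E_n)$.

Summing over $a$ yields $E_n=o(E_n)$, a contradiction. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:fisher}}

(a) Let $\nu$ be a design of index $4$. When $\xi\in\C^d$ and $\xi\cdot\xi=0$, the form $(\xi\cdot x)^4$ is harmonic in $x$. So the quartic $\int(\xi\cdot x)^4d\nu$ vanishes on this cone. Since $\xi\cdot\xi$ is squarefree, the quartic equals $(\xi\cdot\xi)g(\xi)$ for a real quadratic form $g$. Rotate so that $g=\sum_ag_a\xi_a^2$. Comparing coefficients,
\[
\int x_a^4\,d\nu=g_a,\qquad\int x_a^2x_b^2\,d\nu=\frac{g_a+g_b}6\quad(a\ne b),
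\]
and all other quartic monomials integrate to zero.

If some $g_a=0$, then $x_a=0$ almost surely, and the second identity makes every $g_b$ zero. This is impossible on the sphere, so all $g_a$ are positive. For a nonzero traceless symmetric matrix $M$, the identities give
\[
\int(x^TMx)^2\,d\nu=\frac23\sum_{a,b}g_aM_{ab}^2>0.
\]
Thus the traceless symmetric matrices embed in $L^2(\nu)$, and $\nu$ has at least $(d-1)(d+2)/2$ atoms.

\medskip
For (b) and (c), let $P_j$ be the Gegenbauer polynomial for the sphere in $\R^d$, normalized by $P_j(1)=1$. For a unit vector $e$, the function $P_j(e\cdot x)$ is the restriction to the sphere of a harmonic form of degree $j$. Suppose $P_j\ge-\eta$ on $[-1,1]$. Take $e$ to be the heaviest atom, of weight $w$, of a design with $N$ atoms. Then $0\ge w-\eta(N-1)w$, so $N_d(j)\ge1+1/\eta$.

(b) We have
\[
P_6(y)=\frac{(d+4)(d+6)(d+8)y^6-15(d+4)(d+6)y^4+45(d+4)y^2-15}{(d-1)(d+1)(d+3)}.
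\]
With $s=(d+6)y^2\ge0$, the numerator is at least $\frac{d+4}{d+6}(s^3-15s^2+45s)-15$. The cubic has minimum $-25-20\sqrt{10}>-89$ on $s\ge0$, and the denominator is at least $d^3$. So we may take $\eta=104/d^3$.

(c) By the three-term recurrence, the roots $\pm y_1,\dots,\pm y_m$ of $P_{2m}$ are the eigenvalues of a symmetric tridiagonal matrix with zero diagonal. Its squared off-diagonal entries are
\[
\frac{i(i+d-3)}{(2i+d-2)(2i+d-4)}\le\frac id,\qquad1\le i<2m.
\]
Gershgorin's theorem gives $y_a^2\le8m/d$. The product $P_{2m}(y)=\prod_a(y^2-y_a^2)/(1-y_a^2)$ can be negative only when $y^2\le8m/d$. There each factor has modulus at most $8m/(d-8m)$, so we may take $\eta=(8m/(d-8m))^m$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:design}}

Let $X\subset\R^d\setminus\{0\}$ be nonempty with $|X|<\binom{s+p}p$. We construct a real harmonic form of degree $j$ that is nonnegative on $X$ and positive at some point of $X$. Then $X$ cannot be the support of a design. Step 1 borrows the minimal degree argument from the joints problem \cite{gk,kss}. Step 2 is a variant, for isotropic linear forms, of the Eakin--Sathaye theorem on generic reductions \cite{es}.

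If $d$ is odd, project $X$ orthogonally onto a hyperplane so that no point goes to zero. Harmonic forms pull back to harmonic forms, so we may assume $d=2q$ with $q=p+2$. Note that $\binom{s+p}p$ is the dimension of the space of forms of degree $s$ in $q-1$ variables.

Put $z_f=x_{2f-1}+ix_{2f}$ and $\omega_f=\bar z_f$ for $1\le f\le q$. For an antisymmetric complex $q\times q$ matrix $B$, set $\zeta=z+B\omega$. The entries of $\zeta$ and $\omega$ are a basis of the complex linear forms. Let $\mathcal R_e$ be the space of all complex forms of degree $e$, and let $\mathcal S$ be the algebra of polynomials in $\zeta$ alone. Every element of $\mathcal S$ is harmonic, because
\[
\Delta\,P(\zeta)=4\sum_{f,g}B_{fg}\,(\partial_f\partial_gP)(\zeta)=0.
\]
For $Y\subset X$, we say that a form \emph{lies in $\mathcal S$ on $Y$} if it agrees on $Y$ with a form of the same degree in $\mathcal S$.

\medskip
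\emph{Choice of $B$.} Consider the following finitely many matrices, whose entries are polynomials in $B$:
\begin{itemize}
\item for each nonempty $Y\subset X$, $a\le q$ and $e\le s$, the values on $Y$ of the monomials of degree $e$ in $(\zeta_f)_{f\ne a}$;
\item the values on $X$ of the products $\zeta_fx^\kappa$, where $f\le q$ and $|\kappa|=s-1$.
\end{itemize}
Fix $B$ at which each of them attains its maximal rank. For any antisymmetric $A$, their ranks at $B+tA$ are constant for small real $t$. So every left or right null vector at $t=0$ extends to a smooth family of null vectors. Passing from $B$ to $B+tA$ replaces $\zeta$ by $\zeta+tA\omega$.

\medskip
\emph{Step 1. There is a form $c\in\mathcal S$ of degree at most $3(s-1)$, not identically zero on $X$, such that every $c\,\omega_g$ lies in $\mathcal S$ on $X$.}

Given a nonempty $Y\subset X$ and one variable to omit, let $P$ be a nonzero form of least degree in the other $q-1$ variables with $P(\zeta)=0$ on $Y$. Counting dimensions gives $1\le\deg P\le s$. By minimality, some first partial derivative of $P$ is nonzero at a point of $\zeta(Y)$.

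Extend $P$ to a smooth family of forms $P_t$ of the same degree with $P_t(\zeta+tA\omega)=0$ on $Y$. Take $A=e_fe_g^T-e_ge_f^T$ and differentiate at $t=0$. This shows that
\begin{equation}\label{eq:wedge}
(\partial_fP)(\zeta)\,\omega_g-(\partial_gP)(\zeta)\,\omega_f\quad\text{lies in $\mathcal S$ on $Y$, for all }f,g\le q.
\end{equation}

First apply this with $Y=X$, omitting any variable. We obtain $P$ and an index $a$ such that $c_1=(\partial_aP)(\zeta)$ is not identically zero on $X$. Put $X_1=\{x\in X:c_1(x)\ne0\}$. Next apply it with $Y=X_1$, omitting the variable $a$. We obtain $Q$ and $b$ such that $c_2=(\partial_bQ)(\zeta)$ is not identically zero on $X_1$.

Since $\partial_aQ=0$, relation \eqref{eq:wedge} for $Q$ says that $c_2\omega_a$ lies in $\mathcal S$ on $X_1$. Multiplying \eqref{eq:wedge} for $P$, with $f=a$, by $c_2$ now shows that $c_1c_2\omega_g$ lies in $\mathcal S$ on $X_1$ for every $g$. A further factor $c_1$ makes both sides vanish on $X\setminus X_1$. So $c=c_1^2c_2$ has the required properties.

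\medskip
\emph{Step 2. Every form of degree $s$ in $\omega$ agrees on $X$ with an element of $\sum_f\zeta_f\mathcal R_{s-1}$.}

Suppose not. Powers of linear forms span the forms of degree $s$ in $\omega$. So there are a nonzero $\alpha\in\C^q$ and a functional $\lambda_0(F)=\sum_{x\in X}\lambda_xF(x)$ that annihilates $\sum_f\zeta_f\mathcal R_{s-1}$ but not $(\alpha\cdot\omega)^s$.

Counting dimensions gives a nonzero form $U$ of degree $s$ on $\C^q$ that is invariant under translation along $\alpha$ and satisfies $U(\zeta)=0$ on $X$. Choose $\beta$ with $U(\beta)\ne0$, and put $A=\beta\alpha^T-\alpha\beta^T$. Then $U(A\omega)=U(\beta)(\alpha\cdot\omega)^s$.

Extend $\lambda_0$ to a smooth family $\lambda_t$ of functionals supported on $X$ that annihilate $\sum_f(\zeta+tA\omega)_f\mathcal R_{s-1}$. This space contains $U(\zeta)-U(-tA\omega)$. Therefore
\[
0=\lambda_t\big(U(\zeta)\big)=(-t)^s\,U(\beta)\,\lambda_t\big((\alpha\cdot\omega)^s\big).
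\]
Dividing by $t^s$ and letting $t\to0$ contradicts the choice of $\lambda_0$.

\medskip
\emph{Step 3. The nonnegative harmonic form.}

Step 2 lowers the $\omega$-degree of any monomial whose $\omega$-degree is at least $s$, without changing its total degree or its values on $X$. Iterating, every form agrees on $X$ with a form of the same degree whose monomials have $\omega$-degree at most $s-1$.

Put $K=c^{s-1}$. By Step 1, each factor $c$ absorbs one factor $\omega_g$. Hence $KF$ lies in $\mathcal S$ on $X$ for \emph{every} form $F$. Since $2\deg K\le6(s-1)^2\le j$ and $j$ is even, we may take $F=\overline K\,\|x\|^{j-2\deg K}$. Thus a harmonic form of degree $j$ equals $|K|^2\|x\|^{j-2\deg K}$ on $X$. Its real part is the form we wanted.

The last claim of the theorem follows by taking $s=1+\lfloor\sqrt{j/6}\rfloor$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:exact}}

\emph{Lower bounds.} We apply Lemma~\ref{lem:lower}. For $t=2,3,4$, take the uniform measure on $\{\pm e_1\}$, on the vertices of a centered regular simplex of radius $\sqrt d$, and on $\{\pm\sqrt d\,e_a\}$, respectively. These have $2$, $d+1$ and $2d$ atoms.

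For $t=6$ we use codes, as in \cite{kuperberg}. For $d<2^b$ there are $d$ unbiased, $5$-wise independent signs on a sample space of size $2\cdot4^b$ \cite{abi}. So there is such a sign vector $\varepsilon$ taking at most $8d^2$ values. Let $\nu$ be the following mixture:
\begin{itemize}
\item with probability $d^2/(d+2)^2$, draw $\sqrt{(d+2)/d}\;\varepsilon$;
\item with probability $2d/(d+2)^2$, draw a uniform point of $\{\pm\sqrt{d+2}\,e_a\}$;
\item otherwise, take the origin.
\end{itemize}
Then $\E x_a^2=1$, $\E x_a^4=3$, and $\E x_a^2x_b^2=1$ for $a\ne b$. Every monomial of degree at most $5$ with an odd exponent has mean zero. There are at most $8d^2+2d+1\le9d^2$ atoms.

\medskip
\emph{Upper bounds.} The cases $r=4$ and $r=6$ follow from Theorem~\ref{thm:reduction} and Lemma~\ref{lem:fisher}(a),(b).

Now let $\ell\le2d-1$ and write $h=h(G)$. As $W_1$ is bounded, we may assume that $h$ is small. Since $d\ge4$, we have $\ell<(d-1)(d+2)/2$, so Theorem~\ref{thm:reduction} gives $\int\delta^4dG\le W_4(G,G_0)^4=O(h)$.

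For a caloric $u$, Lemma~\ref{lem:interp} at the true atoms gives a caloric $\tilde u$ with $\tilde u-\mathbf 1_{V_a}u(\cdot-\theta_a)=O(\delta^4)$ on $\Theta$. By \eqref{eq:test},
\begin{equation}\label{eq:cell}
\int_{V_a}u(\theta-\theta_a)\,dG=\pi_au(0)+O(h).
\end{equation}
Taking $u=1$ gives $G(V_a)=\pi_a+O(h)\ge\pi_a/2$. So every cell contains an atom of $G$, and no cell contains more than $\ell$. Taking $u(x,t)=x_1^4+6x_1^2t+3t^2\ge t^2-4x_1^4$ gives $\int_{V_a}(v-v_a)^2dG=O(h)$.

Consider $\mu-\mu_a$ under $G$ conditioned on $V_a$. By \eqref{eq:cell}, its harmonic moments of degrees $1$, $2$ and $3$ are $O(h)$. In particular its mean is $O(h)$, so centering changes these moments by $O(h)$. Lemma~\ref{lem:low} therefore applies to the centered vector with $\|H\|+T=O(h)$ and with $\sigma=\sigma_a$ bounded. It gives $\sigma_a=O(h^{1/2})$ if $\ell\le d$, and $\sigma_a=O(h^{1/3})$ if $\ell\le2d-1$. Finally,
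\[
W_1(G,G_0)\le\Big(\int\delta^2dG\Big)^{1/2}+C\sum_a|G(V_a)-\pi_a|=O\big(\max_a\sigma_a+h^{1/2}\big).
\]
This proves the first two cases. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:general}}

(a) Tchakaloff's theorem \cite{bt} states that a probability measure on $\R^d$ with finite moments through degree $s$ shares them with a probability measure having at most $\binom{d+s}d$ atoms. If $\tau\ge3$, apply it to $N(0,I_d)$ with $s=\tau-1$, and use Lemma~\ref{lem:lower}. If $\tau\le2$, use the uniform measure on $\{\pm e_1\}$.

(b) The first claim combines Theorem~\ref{thm:reduction} with Lemma~\ref{lem:fisher}(c). For the second, put $y=d/\tau\ge800$ and $m=2\tau$. Then
\[
\ell<\binom{d+\tau}\tau\le\big(e(y+1)\big)^\tau\le\Big(\frac y{16}-1\Big)^{2\tau}=\Big(\frac d{8m}-1\Big)^m.
\]

(c) The lower bound follows from (a), since $\ell<\binom{d+\tau}d\le(\tau+1)^d$. For the upper bound, let $s$ be least with $\binom{s+p}p>\ell$. Then $\big(\frac{s-1}p\big)^p\le\binom{s-1+p}p\le\ell$. Theorems~\ref{thm:reduction} and~\ref{thm:design} give $r\le\max\{2,6(s-1)^2\}\le6p^2\ell^{2/p}$. \hfill$\square$

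\subsection{Proof of Theorem \ref{thm:free}}

In this proof, constants depend only on $k_0,m,\gamma,R,v_-,v_+$. Put $\mathcal D=\int\delta^{2m}dG$. Some atom $(\mu^*,v^*)$ of $G$ contributes at least $\mathcal D/k$ to this integral. Choose a subspace $E$ of dimension $k_0+1$ containing $\mu^*$ and all the true means. Write $\mu=(y,z)\in E\oplus E^\perp$, and let $D=\dim E^\perp\ge d/2$. Let $\rho$ be the distance from $(y,0,v)$ to the nearest true atom, so that $\delta^2=\rho^2+\|z\|^2$.

Any polynomial $P(y,v)$ can be made caloric by a correction spread over $E^\perp$. With $L=\Delta_y-2\partial_v$, define the finite sum
\[
\mathcal EP=\sum_{i\ge0}(-1)^ic_i\|z\|^{2i}L^iP,\qquad c_0=1,\quad c_i=\frac{c_{i-1}}{2i(D+2i-2)}\le D^{-i}.
\]
Since $\Delta_z\|z\|^{2i}=2i(D+2i-2)\|z\|^{2i-2}$, the sum $(\Delta_z+L)\mathcal EP$ telescopes to zero. So $\mathcal EP$ is caloric. It agrees with $P$ at the true atoms.

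We apply this to the polynomials
\[
P_0=\prod_a\|(y,0,v)-\theta_a\|^{2m},\qquad P_a=1-(1-l_a^{2m})^{2m}\quad(1\le a\le k_0),
\]
where $l_a=\prod_{b\ne a}\|(y,0,v)-\theta_b\|^2/\|\theta_a-\theta_b\|^2$. They have bounded degrees and coefficients, and their derivatives of orders $1,\dots,2m-1$ vanish at every true atom. On $\Theta$ we have $|P_a-\mathbf 1_{V_a}|\le C\rho^{2m}$ and $P_0\ge2\eta\rho^{2m}$, where $2\eta=(\gamma/2)^{2m(k_0-1)}$.

Let $P$ be any of these polynomials. For $i\ge1$, the operator $L^i$ involves only derivatives of orders $i,\dots,2i$. Taylor's theorem gives $|L^iP|\le C\rho^{\max\{2m-2i,0\}}$ on $\Theta$. Since $\|z\|^2/D$ is bounded, Young's inequality yields
\begin{equation}\label{eq:ext}
|\mathcal EP-P|\le C\sum_{i=1}^m\Big(\frac{\|z\|^2}D\Big)^i\rho^{2m-2i}\le\eta\rho^{2m}+Cd^{-m}\|z\|^{2m}.
\end{equation}

For $Y\sim N(\mu,vI_d)$, the variable $\mathcal EP(Y,0)$ is a polynomial of bounded degree and coefficients in $Y_E$ and $\|Y_{E^\perp}\|^2/D$. Each moment of these variables is bounded uniformly in $d$ and $\theta\in\Theta$. So \eqref{eq:test} gives $|\int\mathcal EP\,d(G-G_0)|\le Ch(G)$.

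The atom $(\mu^*,v^*)$ has $z=0$, and $\int\mathcal EP_0\,dG_0=0$. Applying \eqref{eq:ext} to $P_0$,
\[
\frac{\eta\mathcal D}k\le\eta\int\rho^{2m}dG\le\int\mathcal EP_0\,dG+Cd^{-m}\mathcal D\le Ch(G)+Cd^{-m}\mathcal D.
\]
If $k\le cd^m$ with $c$ small, the last term can be absorbed on the left. Hence $\mathcal D\le Ck\,h(G)$.

Applying \eqref{eq:ext} to $P_a$ gives $|\mathcal EP_a-\mathbf 1_{V_a}|\le C\delta^{2m}$, and so $|G(V_a)-\pi_a|\le C(h(G)+\mathcal D)$. Moving each atom to its nearest true atom and then correcting the masses, we conclude that
\[
W_{2m}(G,G_0)^{2m}\le C\Big(\mathcal D+\sum_a|G(V_a)-\pi_a|\Big)\le Ck\,h(G).
\]
\hfill$\square$

\subsection{Proof of Corollary \ref{cor:mle}}

For (b), take $\epsilon=cn^{-1/(2r)}$ in Lemma~\ref{lem:lower}, using the measures from the proof of Theorem~\ref{thm:exact}. The total variation distance between the laws of $n$ samples is at most $\sqrt n\,h(G_\epsilon)$, which is at most $1/2$ for small $c$.

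Parts (a) and (c) follow from Theorems~\ref{thm:exact} and~\ref{thm:free} once we show that
\begin{equation}\label{eq:mle}
h(\widehat G)^2\le\frac{Ckd\log n}n\qquad\text{with probability at least }1-\frac1n,
\end{equation}
with $C$ depending only on $R,v_-,v_+$. This is the standard bracketing argument \cite{wongshen}, which we include to track the dimension.

Let $\phi_\theta$ be the Gaussian density with parameter $\theta$, and take an $\eta$-net of $\Theta$ of size $(C/\eta)^{d+1}$. If $\theta'=(\mu',v')$ is within $\eta$ of the net point $(\mu,v)$, then $\|x-\mu'\|^2\ge\|x-\mu\|^2/(1+\eta)-\eta$. It follows that
\[
\phi_{\theta'}\le e^{Cd\eta}\,\phi_{(\mu,\,(v+\eta)(1+\eta))}.
\]
Round the weights up to multiples of $\eta$, and set $\eta=c/(kdn^2)$. This produces at most $\exp(Ckd\log n)$ functions $g$, each with $\int g\le1+n^{-2}$, such that every $p_G$ lies below one of them.

If $p_G\le g$ and $h(G)>\epsilon$, then
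\[
\int\sqrt{g\,p_{G_0}}\le\int\sqrt{p_G\,p_{G_0}}+\Big(\int(g-p_G)\Big)^{1/2}\le1-\frac{\epsilon^2}2+\frac1n.
\]
By Markov's inequality, the event $\prod_ig(Y_i)\ge\prod_ip_{G_0}(Y_i)$ then has probability at most $e^{1-n\epsilon^2/2}$. If $h(\widehat G)>\epsilon$, this event occurs for some such $g$. A union bound proves \eqref{eq:mle}. \hfill$\square$

\end{document}
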